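# Policy Optimization in State-Feedback $\mathcal H_\infty$ Control: The Sharp Polyak–Łojasiewicz Exponent and Nearly Convex Rates for the Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state-feedback $\mathcal H_\infty$ cost is known to satisfy a weak Polyak–Łojasiewicz (PL) inequality. We determine how far this inequality can be strengthened for discrete-time stabilizable plants with positive definite weights and a disturbance matrix of full row rank. With $n\ge2$ states, the cost satisfies a PL inequality with exponent $1-1/(4n-4)$ on every sublevel set. This exponent is sharp for every $n$, already with one input. The classical PL inequality, with exponent $1/2$, therefore fails in general, but we show that it holds for generic plants. We then prove that the plain subgradient method, with exact subgradients and small steps, stays stabilizing from every stabilizing initial gain. With suitable decreasing steps its iterates converge to an optimal gain. For every $\delta>0$, the last iterate is $\epsilon$-optimal after $O(\epsilon^{-2+1/(2n-2)-\delta})$ iterations, and after $O(\epsilon^{-1-\delta})$ iterations for generic plants. The constants depend on the plant, the initialization and $\delta$.

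## I. Introduction

Minimizing the $\mathcal H_\infty$ norm directly over feedback gains is an established design method, although the cost is nonconvex and nonsmooth [1]. For the linear quadratic regulator, the success of local search is explained by the PL inequality, which bounds the optimality gap by the *square* of the gradient norm [2]. Less is known for $\mathcal H_\infty$ control. Guo and Hu [3] proved that stationary state-feedback gains are globally optimal. Watanabe, Liao and Zheng [4] bounded the gap by the *first* power of the subgradient norm, and called this a weak PL inequality. Soleymani and Jaillet [5] obtained a bound of the same order for nondegenerate dynamic controllers. General error bounds for linear matrix inequalities (LMIs) [6] improve this power only by an amount exponentially small in the dimension.

The algorithmic guarantees are correspondingly slow. Using weak convexity and the analysis of [7], the paper [4] shows that the subgradient method finds a nearly stationary point in $O(\epsilon^{-4})$ iterations, assuming that the cost stays bounded. Wang and Tang [8] reach a global gap $\epsilon$ with $\widetilde O(\epsilon^{-3})$ cost evaluations by a randomized proximal method. This matches the subgradient rate of [9] for hidden convex problems. A rate $\widetilde O(\epsilon^{-2})$ is reported in [10] for functions that become convex after a global smooth change of variables. The convex reformulation of $\mathcal H_\infty$ control is of a different kind, because it involves a Lyapunov matrix that the gain need not determine [11]. Rates for general semialgebraic functions are studied in [12]. Linear convergence is known for a game algorithm at a fixed attenuation level with a stabilizing Riccati solution [13].

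We work under the state-feedback assumptions of [4] and make three contributions.

1. **The sharp PL exponent.** For every plant with $n\ge2$ states, the cost gap grows at least like the $(4n-4)$th power of the distance to the optimal gains, on each sublevel set. Equivalently, the PL exponent is at most $1-1/(4n-4)$. Some single-input plant attains this bound (Theorems 1 and 2).
2. **The classical PL inequality is generic.** Outside a closed set of plants of lower dimension, the gap is bounded by the squared subgradient norm on each sublevel set (Theorem 3).
3. **The subgradient method.** For small steps we remove the bounded-cost assumption of [4]. Under growth of order $\theta\ge2$, the last iterate is $\epsilon$-optimal after $O(\epsilon^{-2+2/\theta-\delta})$ iterations (Theorem 4 and Corollary 2). Up to $\delta$, this is the rate of restarted subgradient methods on *convex* functions with the same growth [14]. By the first result, it is $o(\epsilon^{-2})$ for every plant.

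These results concern exponents. We do not claim polynomial bounds on the constants.

Section II sets up the problem. Section III treats the landscape, Section IV the subgradient method, and Section V concludes. The remaining proofs are in the Appendix.

## II. Preliminaries and Problem Statement

### A. State-feedback $\mathcal H_\infty$ optimization

Consider
$$x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad u_t=Kx_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and weights $Q,R$. Write $A_K=A+BK$, $Q_K=Q+K^{\mathsf T}RK$ and $W=B_wB_w^{\mathsf T}$. On the open set $\mathcal K$ of gains for which $A_K$ is Schur stable, the cost is
$$J(K)=\max_{|z|=1}\big\|Q_K^{1/2}(zI-A_K)^{-1}B_w\big\|_2 .\tag{2}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $Q,R,W\succ0$.

A *plant* is a tuple $(A,B,W,Q,R)$ satisfying Assumption 1, which is in force throughout. The cost is locally Lipschitz, and its sublevel sets $\mathcal K_\nu=\{K\in\mathcal K: J(K)\le\nu\}$ are compact [3], [4, Lem. 1]. Let $J^\star>0$ be the minimum, $\mathcal K^\star$ the set of minimizers, and $\partial J$ the Clarke subdifferential.

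Matrices are real and vectors may be complex. We write $P[v]=v^{\mathsf H}Pv$, and $\|\cdot\|$ is the Frobenius norm. The letters $c,C$ denote positive constants that may depend on the plant and the sublevel set.

### B. Problem statement

**Definition 1.** A number $\theta\ge1$ is a *growth order* of the plant if, for every $\nu$, there is $c>0$ such that
$$J(K)-J^\star\ge c\,\operatorname{dist}(K,\mathcal K^\star)^\theta,\qquad K\in\mathcal K_\nu .\tag{3}$$

Any number larger than a growth order is again one. Corollary 1 below shows that (3) is equivalent, with a different $c$, to the PL inequality
$$\operatorname{dist}(0,\partial J(K))\ge c\,(J(K)-J^\star)^{1-1/\theta},\qquad K\in\mathcal K_\nu\setminus\mathcal K^\star .\tag{4}$$
The classical PL inequality is the case $\theta=2$, and the weak one of [4] corresponds to $\theta=\infty$. We ask two questions.

1. What is the smallest growth order, in the worst case and for typical plants?
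2. Does the unmodified subgradient method remain stabilizing, and how fast does it reach $J^\star$?

## III. The Sharp PL Inequality

### A. Basic landscape properties

It is convenient to work with $f=-J^{-2}$, for which $\partial J=\frac12J^3\,\partial f$. By (2),
$$-f(K)=\min_{|z|=1,\ x\ne0}\frac{W^{-1}[(zI-A_K)x]}{Q_K[x]} .\tag{5}$$
Put $\mu^\star=(J^\star)^{-2}$. For $\mu>0$ and $Z=(X,Y)$ with $X$ symmetric, define a symmetric matrix $M(Z,\mu)$ by
$$\begin{aligned}M(Z,\mu)[p,q,x,u]={}&X[p]+(X-\mu W)[q]+Q[x]+R[u]\\&-2\operatorname{Re}\langle A^{\mathsf T}q+Qx,Xp\rangle-2\operatorname{Re}\langle B^{\mathsf T}q+Ru,Yp\rangle .\end{aligned}\tag{6}$$
It is affine in $(Z,\mu)$. Let $\mathcal F_\mu=\{Z:M(Z,\mu)\succeq0\}$. This is the standard synthesis LMI.

**Lemma 1.** We have $K\in\mathcal K$ and $J(K)^{-2}\ge\mu$ if and only if $(X,KX)\in\mathcal F_\mu$ for some $X$. Every $(X,Y)\in\mathcal F_\mu$ satisfies $\mu W\preceq X\preceq Q^{-1}$ and $Y^{\mathsf T}RY\preceq X$.

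*Proof.* The $q$ block gives $X\succeq\mu W$. Put $P=X^{-1}$ and $K=YP$. Minimizing (6) over $(x,u)$ shows that $M\succeq0$ is equivalent to
$$\begin{bmatrix}P-Q_K&A_K^{\mathsf T}\\A_K&X-\mu W\end{bmatrix}\succeq0 .$$
The upper left block gives the other bounds. By Schur complements, this inequality is equivalent to
$$[A_K\ B_w]^{\mathsf T}P[A_K\ B_w]\preceq\operatorname{diag}(P-Q_K,\mu^{-1}I).$$
A solution $P\succ0$ forces $A_K$ to be stable. For stable $A_K$, the pair $(A_K,B_w)$ is controllable, and the nonstrict bounded real lemma [15] says that a symmetric solution exists exactly when $J(K)^2\le\mu^{-1}$. Such a solution satisfies $P\succeq Q_K\succ0$. ∎

We call $(K,X)$ a *certified gain* if $(X,KX)\in\mathcal F_{-f(K)}$. Every stabilizing gain has a certificate $X$. For $v=(p,q,x,u)$, the $p$, $x$ and $u$ components of $Mv$ are
$$X(p-A^{\mathsf T}q-Qx)-Y^{\mathsf T}(B^{\mathsf T}q+Ru),\qquad Q(x-Xp),\qquad R(u-Yp).\tag{7}$$
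We bound them using
$$|Mv|^2\le\|M\|_2\,M[v]\qquad(M\succeq0).\tag{8}$$

**Lemma 2.** Let $(K,X)$, $(K',X')$, $(K'',X'')$ be certified gains in $\mathcal K_\nu$, and let $G\in\partial f(K)$. Define
$$\rho'=f(K')-f(K)+\langle G,(K-K')X'X^{-1}\rangle,\tag{9}$$
and define $\rho''$ likewise. Then $\rho',\rho''\ge0$. With $\Delta=X'(X'')^{-1}-I$,
$$\tfrac12\rho'+f(K)-f(K')\le\langle G,\,K-K'+(K''-K')\Delta\rangle+C\rho'' .\tag{10}$$

*Proof.* The subdifferential of a maximum of a compact family of smooth functions is the convex hull of the active gradients [16, Th. 10.31]. The claims are affine in $G$, so we may assume that $G$ comes from one minimizer $(z,x)$ in (5). Let $\mu=-f(K)$, scale $x$ so that $Q_K[x]=\mu$, and put
$$q=\mu^{-1}W^{-1}(zI-A_K)x,\qquad p=\bar zq,\qquad a=B^{\mathsf T}q+RKx .$$
Then $W[q]=1$. Differentiating (5) in $K$ gives $G=2\operatorname{Re}(ax^{\mathsf H})$, and stationarity in $x$ gives $p=A^{\mathsf T}q+Qx+K^{\mathsf T}a$.

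Let $v=(p,q,x,Kx)$ and $M'=M((X',K'X'),-f(K'))$. Since $X'[p]=X'[q]$, (6) gives
$$M'[v]=f(K')-f(K)+2\operatorname{Re}\langle a,(K-K')X'p\rangle .$$
For $(K',X')=(K,X)$ this vanishes, so $x=Xp$ by (7) and (8). Hence $\rho'=M'[v]\ge0$.

Put $r'=X'p-x$. By (7) and (8),
$$|r'|^2+|(K-K')^{\mathsf T}a|^2\le C\rho',$$
and the same holds with double primes. Since $r'=\Delta x+(I+\Delta)r''$,
$$\begin{aligned}\rho'+f(K)-f(K')={}&\langle G,K-K'+(K''-K')\Delta\rangle\\&+2\operatorname{Re}\langle(K-K'')^{\mathsf T}a,\Delta x\rangle+2\operatorname{Re}\langle(K-K')^{\mathsf T}a,(I+\Delta)r''\rangle .\end{aligned}$$
Here $|\Delta x|\le|r'|+C|r''|$. The last line is therefore at most $C(\sqrt{\rho'\rho''}+\rho'')\le\frac12\rho'+C\rho''$. ∎

**Corollary 1.** Properties (3) and (4) are equivalent.

*Proof.* Taking $K'$ to be a nearest optimal gain in (9) gives
$$J(K)-J^\star\le C\operatorname{dist}(0,\partial J(K))\operatorname{dist}(K,\mathcal K^\star).$$
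So (3) implies (4).

The converse is a standard variational argument. Let $\varphi=(J-J^\star)^{1/\theta}$, and let $K'$ minimize $\varphi+\frac c{2\theta}\|\cdot-K\|$ over $\mathcal K$. Then $K'\in\mathcal K_\nu$. If $K'\notin\mathcal K^\star$, then $\partial\varphi(K')$ has an element of norm at most $c/(2\theta)$, contradicting (4). Thus $K'\in\mathcal K^\star$ and $\frac c{2\theta}\|K'-K\|\le\varphi(K)$. ∎

### B. A normal form at the optimal level

Define
$$F_{X,\mu}[p,q]=Q^{-1}[p-A^{\mathsf T}q]+R^{-1}[B^{\mathsf T}q]+(X-\mu W)[q]-X[p],\tag{11}$$
and the linear maps
$$\zeta(p,q)=\big(p,\,q,\,Q^{-1}(p-A^{\mathsf T}q),\,-R^{-1}B^{\mathsf T}q\big),\qquad\zeta_0(q)=(0,q,0,0).$$
For every $Y$,
$$M(Z,\mu)[\zeta(p,q)]=F_{X,\mu}[p,q],\qquad M(Z,\mu)[\zeta_0(q)]=(X-\mu W)[q].\tag{12}$$

The next lemma is the classical elimination of $Y$ [17], in a form that keeps track of the kernel. The one after it adapts the construction of extremal Riccati solutions [18]. Both are proved in Appendix A.

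**Lemma 3.** If $F_{X,\mu}\succeq0$ and $X\succeq\mu W$, there is $Y$ such that $Z=(X,Y)\in\mathcal F_\mu$ and
$$\ker M(Z,\mu)=\zeta(\ker F_{X,\mu})+\zeta_0(\ker(X-\mu W)).$$

**Lemma 4.** There are a symmetric $X_+$, a matrix $S\succeq0$, and a matrix $T$ of spectral radius at most one such that
$$F_{X_+,\mu^\star}[p,q]=S[q-Tp],\qquad H:=X_+-\mu^\star W\succeq0 .\tag{13}$$

We call any such $(X_+,S,T,H)$ a *normal form*. Its *index* $k$ is the size of the largest Jordan block of $T$ on the unit circle, with $k=0$ if there is none.

### C. Main results

**Theorem 1 (PL exponent).** Suppose Assumption 1 holds, and take a normal form of index $k$. Then (3) and (4) hold on every sublevel set with
$$\theta=\begin{cases}2,&k=0,\\2k,&k\ge1,\text{ and either }H\succ0\text{ or }k=n,\\4k,&\text{otherwise.}\end{cases}\tag{14}$$
In particular, $\theta_n=\max\{2,4n-4\}$ is a growth order of every plant with $n$ states.

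The order $4k$ arises when two constraints become active at the same level: $T$ has modes on the unit circle, and $H$ is singular. This interaction does occur.

**Theorem 2 (Sharpness).** For all $n,m\ge1$, some plant with $n$ states and $m$ inputs has no growth order below $\theta_n$. For $m=1$ it can be chosen to have a unique optimal gain.

**Theorem 3 (Generic PL inequality).** Fix $n$ and $m$. Outside a relatively closed semialgebraic set of plants of lower dimension, (3) and (4) hold on every sublevel set with $\theta=2$.

Theorems 2 and 3 are proved in Appendices B and C. The smallest case in which the classical PL inequality fails can be checked by hand.

**Example 1 (Quartic growth).** Let $A=\operatorname{diag}(\frac12,0)$, $B=(1,0)^{\mathsf T}$, $W=Q=I$ and $R=4$. Write $K=(\xi-\frac12,\ \kappa)$. For $|z|=1$,
$$\begin{aligned}2|(zI-A_K)x|^2-Q_K[x]={}&(2\xi|z-1|^2-2\xi^2)|x_1|^2+(1-2\kappa^2)|x_2|^2\\&-4\kappa\operatorname{Re}\big((z-1+\xi)x_1\bar x_2\big).\end{aligned}$$
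By (5), a stabilizing $K$ has $J(K)^2\le2$ exactly when this form is nonnegative for all $z$. Taking $z=1$ forces $\xi=0$, and then $z=-1$ forces $\kappa=0$. At that gain the form equals $|x_2|^2$. So $J^\star=\sqrt2$, and $(-\frac12,0)$ is the unique optimal gain.

Now take $\xi=3\kappa^2$ with $\kappa$ small. Minimize over $x_2$ and use $|z-1+\xi|^2=(1-\xi)|z-1|^2+\xi^2$. The form is then at least $-C\kappa^4|x_1|^2$. Thus $J(K)-J^\star=O(\kappa^4)$ at distance at least $|\kappa|$ from the optimum.

### D. Proof of Theorem 1

As in facial reduction [6], [19], we identify the kernel of $M$ at a suitable optimal point and show that nearly optimal points nearly annihilate it. Facial reduction loses a square root at each of its steps. We avoid this by treating each Jordan chain in one step.

*Step 1: an optimal point with a known kernel.* Split $\mathbb C^n=\mathcal V_s\oplus\mathcal V_c$ into the spectral subspaces of $T$ inside and on the unit circle. Let $\mathcal V$ be the smallest $T$-invariant subspace containing $\mathcal V_c+\ker H$, and put
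$$\mathcal N=\{\zeta(p,Tp):p\in\mathcal V\}+\zeta_0(\ker H).$$
Setting $p=0$ in (11) and (13) shows that each $e\in\ker S$ satisfies $He=0$, $A^{\mathsf T}e=0$ and $B^{\mathsf T}e=0$. Hence $\ker S\subset\ker H\subset\mathcal V$, and $\zeta(0,e)=\zeta_0(e)$ for such $e$.

Let $P_\perp$ be the orthogonal projector onto $\mathcal V^\perp$, which is real, and let $L[p]=\sum_{t\ge0}|P_\perp T^tp|^2$. The sum converges, $L$ vanishes on $\mathcal V$, and $L[p]-L[Tp]=|P_\perp p|^2$. Thus $L$ is bounded by a multiple of each of $P_\perp$, $S$ and $H$. With $e=q-Tp$, Young's inequality gives
$$L[p]-L[q]\ge\tfrac12|P_\perp p|^2-C\,S[e].$$
For small $\eta>0$, the matrix $X^\circ=X_+-\eta L$ therefore satisfies
$$F_{X^\circ,\mu^\star}[p,q]\ge\tfrac12\big(S[e]+\eta|P_\perp p|^2\big),\qquad\tfrac12H\preceq X^\circ-\mu^\star W\preceq H .$$
The first form vanishes exactly when $p\in\mathcal V$ and $e\in\ker S$. Lemma 3 gives $Z^\circ\in\mathcal F_{\mu^\star}$ with $\ker M(Z^\circ,\mu^\star)=\mathcal N$.

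*Step 2: modes on the unit circle.* Let $\epsilon>0$ be small and $Z=(X,Y)\in\mathcal F_{\mu^\star-\epsilon}$. Write $M=M(Z,\mu^\star-\epsilon)$ and $E=X-X_+$. By (12) and (13),
$$M[\zeta(p,q)]=S[q-Tp]+E[q]-E[p]+\epsilon W[q].\tag{15}$$
Define the seminorm $|p|_M=M[\zeta(p,Tp)]^{1/2}$. For $q=zp$ with $|z|=1$, the terms in $E$ cancel. Since $M$ is uniformly bounded, the triangle inequality gives
$$|p|_M\le C\big(|(zI-T)p|+\sqrt\epsilon\,|p|\big).$$

Let $b_0,\dots,b_{l-1}$ be a Jordan chain at $z_0$, where $|z_0|=1$ and $b_0$ is the eigenvector. The polynomial $p(z)=\sum_j(z-z_0)^jb_j$ satisfies $(zI-T)p(z)=(z-z_0)^lb_{l-1}$. Put $h_l=\epsilon^{1/(2l)}$ and $z_r=z_0e^{\mathrm irh_l}$ for $0\le r<l$. Then $|p(z_r)|_M\le Ch_l^l$.

The nodes $(z_r-z_0)/h_l$ have distinct limits as $\epsilon\to0$, so their Vandermonde matrix has a bounded inverse. It follows that $h_l^j|b_j|_M\le Ch_l^l$, and hence $|b_j|_M\le Ch_l$. With $h=\epsilon^{1/(2k)}$, or $h=0$ if $k=0$, we obtain
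$$|p|_M\le Ch|p|,\qquad p\in\mathcal V_c .\tag{16}$$

*Step 3: the kernel of $H$.* Complete $X_+$ to $Z_+=(X_+,Y_+)\in\mathcal F_{\mu^\star}$ by Lemma 3. Every $\zeta(p,Tp)$ lies in $\ker M(Z_+,\mu^\star)$, so by (7) it equals $(p,Tp,X_+p,Y_+p)$. Applying (7) and (8) to $M$ at this vector yields
$$|Ep|+|(Y-Y_+)p|\le C|p|_M,\qquad p\in\mathbb C^n .\tag{17}$$

Let $q\in\ker H$ be a unit vector, with components $q_s\in\mathcal V_s$ and $q_c\in\mathcal V_c$. We have $M[\zeta_0(q)]=E[q]+\epsilon W[q]$, and (15) telescopes along the sequence $T^tq_s$. Therefore
$$M[\zeta_0(q)]+\sum_{t\ge0}|T^tq_s|_M^2\le E[q]-E[q_s]+C\epsilon\le C(|Eq_c|+\epsilon)\le C(h+\epsilon),\tag{18}$$
where the last step uses (16) and (17). All terms on the left are nonnegative.

*Step 4: a nearby optimal point.* Let $\sigma=\epsilon^{1/\theta}$, with $\theta$ as in (14). We claim that $\operatorname{dist}(Z,\mathcal F_{\mu^\star})\le C\sigma$. If $k=n$, then (16) and (17) give $\|Z-Z_+\|\le Ch=C\sigma$.

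Suppose $k<n$. The space $\mathcal V$ is spanned by $\mathcal V_c$ and the vectors $T^tq_s$ with $q\in\ker H$ and $t<n$. So (16) and (18) give $M[v]\le C\sigma^2|v|^2$ on $\mathcal N$ in each case of (14). By (8), $|M(Z,\mu^\star)v|\le C\sigma|v|$ on $\mathcal N$.

The condition that $M(Z',\mu^\star)$ annihilate $\mathcal N$ is a fixed system of linear equations in $Z'$. It is consistent, because $Z^\circ$ solves it. Hence it has a solution with $\|Z'-Z\|\le C\sigma$. On $\mathcal N^\perp$ we have $M(Z',\mu^\star)\succeq-C\sigma I$ and $M(Z^\circ,\mu^\star)\succeq cI$. Thus $(Z'+tZ^\circ)/(1+t)\in\mathcal F_{\mu^\star}$ for $t=C\sigma/c$, which proves the claim.

Finally, apply the claim to a certified gain, with $\epsilon=f(K)+\mu^\star\le C(J(K)-J^\star)$. The map $Z\mapsto YX^{-1}$ is Lipschitz on $\mathcal F_{\mu^\star/2}$ and sends $\mathcal F_{\mu^\star}$ into $\mathcal K^\star$. This proves (3) for small gaps, and compactness gives the rest. Corollary 1 gives (4). The last assertion follows because the third case of (14) has $k\le n-1$, and $2n\le\theta_n$. ∎

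## IV. The Subgradient Method

### A. Global convergence rates

We analyze the iteration of [4],
$$K_{t+1}=K_t-\alpha_tG_t,\qquad G_t\in\partial J(K_t),\tag{19}$$
with an arbitrary choice of subgradients.

**Theorem 4.** Suppose Assumption 1 holds and fix $\nu\ge J^\star$. There is $\bar\alpha>0$ such that, if $K_0\in\mathcal K_\nu$ and $0<\alpha_t\le\alpha\le\bar\alpha$ for all $t$, then every iterate lies in $\mathcal K_{2\nu}$. Moreover, for every growth order $\theta>2$ and every $\delta\in(0,1)$,
$$J(K_t)-J^\star\le C\Big(\alpha^{1-\delta}+\big(\textstyle\sum_{i<t}\alpha_i\big)^{-\theta/(\theta-2)}\Big),\qquad t\ge1,\tag{20}$$
where $C$ depends only on the plant, $\nu$, $\theta$ and $\delta$.

For comparison, the Moreau envelope analysis of [4], [7], combined with the weak PL inequality, leaves an error of order $\sqrt\alpha$.

**Corollary 2.** Let $\theta\ge2$ be a growth order, $K_0\in\mathcal K_\nu$, and $\alpha_t=\alpha_0(t+1)^{-\beta}$ with $0<\alpha_0\le\bar\alpha$ and $\frac12<\beta<1$. Then $K_t$ converges to an optimal gain. If also $\beta\le\theta/(2\theta-2)$, then
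$$J(K_t)-J^\star=O(t^{-\beta+\delta})\quad\text{for every }\delta>0 .$$

By Theorem 1, $\beta=(2n-2)/(4n-5)$ is allowed for every plant with $n\ge2$ states. This gives $O(\epsilon^{-2+1/(2n-2)-\delta})$ iterations. For generic plants, and for all plants with $n=1$, every $\beta\in(\frac12,1)$ is allowed. Taking $\beta$ close to one gives $O(\epsilon^{-1-\delta})$ iterations.

### B. An energy inequality

Suppose $K_0,\dots,K_{\bar t}\in\mathcal K_{3\nu}$ and $\alpha_t\le\alpha$. Choose certificates $X_t$, and introduce the times $s_t=\frac12\sum_{i<t}\alpha_iJ(K_i)^3$. For $s\in[s_t,s_{t+1})$ with $s\le s_{\bar t}$, put
$$f(s)=f(K_t),\quad X(s)=X_t,\quad G(s)=2J(K_t)^{-3}G_t,\quad K(s)=K_t-(s-s_t)G(s).$$
Then $K(\cdot)$ interpolates the iterates, $\dot K=-G$, $G(s)\in\partial f(K_t)$, and $\|K(s)-K_t\|\le C\alpha$.

Let $\rho_{s'}(s)$ be the number (9) for the iterate at time $s$, with the iterate at time $s'$ in the role of $(K',X')$. Put $\Delta(s',s'')=X(s')X(s'')^{-1}-I$. Lemma 2 gives a constant $c_0\ge1$ such that, for all $s,s',s''$,
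$$\begin{aligned}\tfrac12\rho_{s'}(s)+f(s)-f(s')\le{}&\big\langle G(s),\,K(s)-K(s')+(K(s'')-K(s'))\Delta(s',s'')\big\rangle\\&+c_0\rho_{s''}(s)+c_0\alpha .\end{aligned}\tag{21}$$
Using (9) in both directions and enlarging $c_0$, we also have
$$\|G\|\le c_0,\qquad\|\Delta\|_2\le c_0,\qquad|f(s)-f(s')|+\rho_{s'}(s)\le c_0(|s-s'|+\alpha).\tag{22}$$

For an interval $\mathcal I=[s^-,s^+]$, call $D(\mathcal I)=f(s^-)-f(s^+)$ its *drop*. An exact gradient flow satisfies $\|K(s^+)-K(s^-)\|^2\le|\mathcal I|D(\mathcal I)$. The next lemma, proved in Appendix D, shows that the subgradient method nearly does so on all time scales.

**Lemma 5.** For each $\delta>0$ there is $C_\delta\ge1$, depending only on the plant, $\nu$ and $\delta$, with the following property. Let $\mathcal I\subset[0,s_{\bar t}]$ have positive length, let $\tau\ge\max\{|\mathcal I|,\alpha\}$, and put $\omega=C_\delta\,\alpha(\tau/\alpha)^\delta$. With $\Lambda=34c_0$,
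$$\begin{aligned}\|K(s^+)-K(s^-)\|^2&\le4|\mathcal I|\,(D(\mathcal I)+\omega),\\ \min_{s'\in\mathcal I}\int_{\mathcal I}\rho_{s'}(s)\,ds&\le\Lambda|\mathcal I|\,(D(\mathcal I)+\omega).\end{aligned}\tag{23}$$

Applied to subintervals, the first inequality has three consequences that we use repeatedly:

- $f$ rises by at most $\omega$ within $\mathcal I$;
- every subinterval has drop at most $D(\mathcal I)+2\omega$;
- $K(\mathcal I)$ has diameter at most $2\sqrt{|\mathcal I|(D(\mathcal I)+3\omega)}$.

### C. Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* Fix $\theta$ and $\delta$, and first take $\alpha$ sufficiently small. By compactness, one step from $\mathcal K_{2\nu}$ stays in $\mathcal K_{3\nu}$. So Lemma 5 applies up to and including the first iterate outside $\mathcal K_{2\nu}$, if there is one. We use it with exponent $\delta/3$. Write $\epsilon(s)=f(s)+\mu^\star$ and $\gamma=1-2/\theta$.

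Consider an interval $\mathcal I$ of length $\tau\ge\alpha$. Put $\epsilon_0=\epsilon(s^-)$ and $e=D(\mathcal I)+3\omega\ge\alpha$. Let $K^\star$ be an optimal gain nearest to $K(s^-)$. By (3), its distance is $d\le C(\epsilon_0^{1/\theta}+\alpha)$.

By Lemma 2, (21) also holds with $K^\star$ and its certificate in place of the iterate at $s'$. Choose $s''$ to attain the minimum in (23), and integrate over $\mathcal I$. Since $\dot K=-G$,
$$\tau(\epsilon_0-e)\le\int_{\mathcal I}\epsilon(s)\,ds\le C\sqrt{\tau e}\,\big(d+\sqrt{\tau e}\big)+C\tau e .$$
Also $\alpha\sqrt{e/\tau}\le e$. Hence $\epsilon_0\le C(\epsilon_0^{1/\theta}\sqrt{e/\tau}+e)$. For some constant $\kappa\in(0,\frac12)$, this gives
$$D(\mathcal I)+3\omega\ge2\kappa\epsilon_0\qquad\text{when }\tau=\epsilon_0^{-\gamma}.\tag{24}$$

Let $\eta=\alpha^{1-\delta}$. Divide time into consecutive windows by setting
$$\sigma_0=0,\qquad\sigma_{i+1}=\sigma_i+\max\{\epsilon(\sigma_i),\eta\}^{-\gamma}.$$
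For small $\alpha$ their lengths lie in $[\alpha,1/\alpha]$, so $3\omega\le C\alpha^{1-2\delta/3}\le\kappa\eta$. Within a window, even one that is cut short, $\epsilon$ rises by at most $\eta$. By (24),
$$\epsilon(\sigma_i)\ge\eta\quad\Longrightarrow\quad\epsilon(\sigma_{i+1})\le(1-\kappa)\epsilon(\sigma_i).$$
Otherwise $\epsilon(\sigma_{i+1})\le2\eta$. Thus $\epsilon(s)\le\epsilon(0)+3\eta$ at all times. For small $\alpha$ this excludes a first exit from $\mathcal K_{2\nu}$.

Suppose $s\in[\sigma_i,\sigma_{i+1}]$ and $\epsilon(s)>3\eta$. Then $\epsilon(\sigma_j)>2\eta$ for all $j\le i$, so these values decrease geometrically. Consequently
$$s\le\sum_{j\le i}\epsilon(\sigma_j)^{-\gamma}\le C\epsilon(\sigma_i)^{-\gamma}\le C\epsilon(s)^{-\gamma}.$$
In all cases $\epsilon(s)\le3\eta+Cs^{-1/\gamma}$, which gives (20).

Fix $\bar\alpha$ by running this argument with $\theta=4n$ and $\delta=\frac12$. For any other $(\theta,\delta)$, we have proved (20) for $\alpha$ below some threshold. Above that threshold it follows from $J(K_t)\le2\nu$ by enlarging $C$. ∎

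*Proof of Corollary 2.* If $\theta=2$, increase it slightly while keeping $\beta\le\theta/(2\theta-2)$. For large $t$, apply Theorem 4 from iterate $\lfloor t/2\rfloor$, with $2\nu$ in place of $\nu$. This gives
$$J(K_t)-J^\star=O\big(t^{-\beta+\delta}+t^{-(1-\beta)\theta/(\theta-2)}\big).$$
The first term dominates when $\beta\le\theta/(2\theta-2)$. Lemma 5, applied from iterate $t$, gives
$$\max_{t\le i\le2t}\|K_i-K_t\|^2=O\big(t^{1-2\beta+\delta}+t^{-2(1-\beta)/(\theta-2)}\big).$$
Both exponents are negative for small $\delta$. Summing the displacements over dyadic blocks shows that $(K_t)$ converges, and its limit is optimal. ∎

**Remark 1 (Both exponents in (20) are sharp).** The term $\alpha^{1-\delta}$ cannot be replaced by $o(\alpha)$. For the scalar plant $A=B=W=Q=R=1$ of [4, Ex. 1], all one-sided slopes of $J$ have magnitude at least $1/\sqrt2$. If these are used as subgradients with a constant step $\alpha$, one of any two consecutive iterates has gap at least $\alpha/4$.

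For the second term, suppose (20) holds on every sublevel set with some number $\theta>2$. Start with gap $\epsilon_0>0$, put $\tau_j=2^j\epsilon_0^{-\gamma}$, and let a constant step $\alpha$ tend to zero. By (20) and Lemma 5, up to $o(1)$, the displacement is at most $2\epsilon_0^{1/\theta}$ on $[0,\tau_0]$ and at most $C2^{-j/(\theta-2)}\epsilon_0^{1/\theta}$ on $[\tau_j,\tau_{j+1}]$. So gains with arbitrarily small gap lie within $C\epsilon_0^{1/\theta}$ of $K_0$, and $\theta$ is a growth order. By Theorem 2, for $n\ge2$ no $\theta<4n-4$ works for all plants.

## V. Conclusion

Under Assumption 1, the worst-case growth order of the discrete-time state-feedback $\mathcal H_\infty$ cost is exactly $\max\{2,4n-4\}$, and the classical PL inequality holds generically. With small steps, the plain subgradient method preserves stability and attains the corresponding convex rate up to an arbitrarily small loss in the exponent. The constant in Lemma 5 involves a covering number of the set of certificates and is very large. It remains open whether the same rates hold with constants polynomial in the problem data.

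## Appendix

### A. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Use coordinates $(p,y,a)$, where $y=(q,x)$ and $a=B^{\mathsf T}q+Ru$, and let $M_{ij}$ be the corresponding blocks. Then $M_{31}=-Y$, and apart from its transpose no other block depends on $Y$. With $\tilde p=A^{\mathsf T}q+Qx$, the restrictions of the form to $a=0$ and to $p=0$ are
$$X[p-\tilde p]+F_{X,\mu}[\tilde p,q]\qquad\text{and}\qquad(X-\mu W)[q]+Q[x]+R[u].\tag{25}$$
Both are nonnegative, so the ranges of $M_{21}$ and $M_{23}$ lie in that of $M_{22}$. Choose $Y=-M_{32}M_{22}^\dagger M_{21}$. Then
$$M[p,y,a]=M_{22}\big[y+M_{22}^\dagger(M_{21}p+M_{23}a)\big]+\Psi_1[p]+\Psi_3[a],\tag{26}$$
where $\Psi_1[p]$ and $\Psi_3[a]$ are the minima over $y$ of the two forms in (25). Hence $M\succeq0$.

By (26), each kernel vector is the sum of the kernel vector $(p,-M_{22}^\dagger M_{21}p,0)$ and a kernel vector with $p=0$. By (25), the kernel vectors with $a=0$ form $\zeta(\ker F_{X,\mu})$, and those with $p=0$ form $\zeta_0(\ker(X-\mu W))$. ∎

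*Proof of Lemma 4.* Take $(X,Y)\in\mathcal F_{\mu^\star}$, so that $F=F_{X,\mu^\star}\succeq0$ by (12). Let
$$\Pi[p]=\inf\sum_{t\ge0}F[\lambda_t,\lambda_{t+1}],$$
the infimum being over finitely supported sequences with $\lambda_0=p$. As a decreasing limit of finite-horizon values, $\Pi$ is a nonnegative quadratic form. It satisfies $\Pi[p]=\inf_q(F[p,q]+\Pi[q])$.

Put $X_+=X+\Pi$. Then $H\succeq0$, and $F_{X_+,\mu^\star}[p,q]=F[p,q]+\Pi[q]-\Pi[p]$ has infimum zero over $q$ for every $p$. So it equals $S[q-Tp]$ for some $S\succeq0$ and some $T$. With $e_t=\lambda_{t+1}-T\lambda_t$, telescoping gives $\inf\sum_tS[e_t]=0$ for every $\lambda_0$.

Suppose $y^{\mathsf H}T=zy^{\mathsf H}$, with $|z|>1$ and $y\perp\ker S$. Then $y^{\mathsf H}\lambda_0=-\sum_tz^{-t-1}y^{\mathsf H}e_t$, so $|y^{\mathsf H}\lambda_0|^2\le C\sum_tS[e_t]$. Hence $y=0$. By the Hautus test, every eigenvalue of $T$ outside the closed unit disc is controllable from $\ker S$. Pole placement moves these eigenvalues inside by adding to $T$ a real matrix with range in $\ker S$. This leaves $S[q-Tp]$ unchanged. ∎

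### B. Proof of Theorem 2

It suffices to treat $m=1$. Indeed, append zero columns to $B$ and an identity block to $R$. The extra rows of the gain cannot lower the cost, and leave it unchanged when they vanish. So a growth order of the enlarged plant is also one of the original plant.

For $n=1$, keep only the first state of Example 1. The computation there shows that $\xi=0$ is the unique optimum and that $J-J^\star=O(\xi^2)$ as $\xi\downarrow0$. Now let $k=n-1\ge1$.

*The plant.* Let $T_k$ be the upper Jordan block of size $k$ with eigenvalue one. Put $T=\operatorname{diag}(T_k,\frac12)$, and let $v=\mathbf e_k$ be the $k$th coordinate vector. For $\eta\in(0,\frac14]$, define
$$A=\eta T^{-\mathsf T},\quad B=\sqrt{1-\eta}\,v,\quad Q=\eta(T^{\mathsf T}T)^{-1},\quad R=1,$$
$$H=(1-\eta)(I-vv^{\mathsf T}),\quad X_+=(\eta^{-1}-1)T^{\mathsf T}T,\quad W=X_+-H .$$
Fix $\eta$ so small that $W\succ0$. Since $A$ is stable, this is a plant.

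Substitution in (11) gives $F_{X_+,1}[p,q]=|q-Tp|^2$, so $\mu^\star\ge1$ by Lemma 3. Also $F_{X,\mu}[\mathbf e_1,\mathbf e_1]=(1-\mu)W[\mathbf e_1]$ for every $X$. Hence $\mu^\star=1$, and $(X_+,I,T,H)$ is a normal form.

Every $Z\in\mathcal F_1$ satisfies (18) for all small $\epsilon$, so $M(Z,1)\zeta_0(v)=0$. By (7), its gain satisfies $A_K^{\mathsf T}v=0$. Since $B^{\mathsf T}v\ne0$, the optimal gain is unique.

*A perturbed certificate.* For small $h>0$ and $p\in\mathbb C^k$, let
$$\Pi_h[p]=\inf\sum_{t\ge0}\big(|\lambda_{t+1}-T_k\lambda_t|^2+h^{2k}|\lambda_{t+1}|^2\big),$$
over finitely supported sequences with $\lambda_0=p$. Then $0\preceq\Pi_h\preceq T_k^{\mathsf T}T_k$. We claim that $\Pi_h[\mathbf e_k]\ge ch$.

Take a sequence starting at $\mathbf e_k$ for which the sum equals $V$. Put $z=1+h$, $\hat\lambda=\sum_tz^{-t-1}\lambda_t$ and $\hat e=\sum_tz^{-t-1}(\lambda_{t+1}-T_k\lambda_t)$. Then
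$$(zI-T_k)^{-1}\mathbf e_k=\hat\lambda-(zI-T_k)^{-1}\hat e .$$
The left side has norm at least $h^{-k}$, and $\|(zI-T_k)^{-1}\|_2\le kh^{-k}$. By Cauchy–Schwarz, $|\hat e|\le\sqrt{V/h}$ and $|\hat\lambda|\le1+h^{-k}\sqrt{V/h}$. Thus $1\le h^k+(k+1)\sqrt{V/h}$, which proves the claim.

Set
$$X=X_++\operatorname{diag}(\Pi_h,-\tfrac14),\qquad\mu=1-h^{2k}/\lambda_{\min}(W).$$
The dynamic programming inequality for $\Pi_h$ takes care of the first $k$ coordinates, and leaves
$$F_{X,\mu}[p,q]\ge|q_n-\tfrac12p_n|^2+\tfrac14(|p_n|^2-|q_n|^2)\ge\tfrac16|p_n|^2 .$$
Moreover,
$$X-\mu W\succeq\tfrac12(I-vv^{\mathsf T})+\operatorname{diag}(\Pi_h,0)\succeq chI .$$
The last step uses the claim, the uniform bound on $\Pi_h$, and the triangle inequality for $\Pi_h[\cdot]^{1/2}$.

*Two distant gains.* Take $Y$ as in the proof of Lemma 3. By (25), $\Psi_1[p]\ge c|p_n|^2$ and $\Psi_3[a]\ge ch|a|^2$. Replacing $Y$ by $Y\pm c\sqrt h\,\mathbf e_n^{\mathsf T}$ changes (26) by at most $2c\sqrt h\,|a||p_n|$, so both choices are feasible at level $\mu$.

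The two resulting gains have gap $O(h^{2k})$, and their distance from each other is at least a constant times $\sqrt h$. The same lower bound, halved, holds for the distance from one of them to the unique optimal gain. So (3) forces $h^{\theta/2}=O(h^{2k})$, that is, $\theta\ge4k=4n-4$. ∎

### C. Proof of Theorem 3

The plants form an open semialgebraic set, and $J$ is semialgebraic jointly in the plant and the gain. By the Tarski–Seidenberg theorem, the plants with growth order two form a semialgebraic set. The closure of a semialgebraic set with empty interior has lower dimension [20]. It therefore suffices to prove that these plants are dense.

We may start from a plant with $A$ invertible. Take a normal form. If its index is zero we are done, so assume that $T$ has spectral radius one. Comparing coefficients, the first identity in (13) is equivalent to
$$S=H+AQ^{-1}A^{\mathsf T}+BR^{-1}B^{\mathsf T},\qquad ST=AQ^{-1},\qquad T^{\mathsf T}ST=Q^{-1}-X_+ .$$
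In particular $ST$ is invertible. For $T'$ near $T$, define
$$Q'=(ST')^{-1}AQ^{-1}A^{\mathsf T}(ST')^{-\mathsf T},\qquad A'=ST'Q',$$
$$X_+'=(Q')^{-1}-T'^{\mathsf T}ST',\qquad W'=(X_+'-H)/\mu^\star .$$
As $T'\to T$, the tuple $(A',B,W',Q',R)$ is a plant that converges to the original one. It satisfies the three identities with $(X'_+,S,T',H)$. By Lemma 3, the level $\mu^\star$ is feasible for it.

We choose $T'$ so that $\mu^\star$ is also optimal. Let $\mu^\star-\epsilon$ be any feasible level for the new plant. Identity (15) holds for either sign of $\epsilon$.

- If $H\succ0$, choose $T'$ with distinct eigenvalues and spectral radius one, by perturbing $T$ and rescaling. For an eigenvector $p$ with eigenvalue on the unit circle, (15) at $(p,T'p)$ gives $0\le\epsilon W'[p]$.
- If $H$ is singular, choose $T'=(1-\eta)T$ with $\eta>0$ small. For $0\ne q\in\ker H$, sum (15) along $(T')^tq$ and add $M[\zeta_0(q)]$. This gives $0\le\epsilon\sum_{t\ge0}W'[(T')^tq]$.

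In both cases $\epsilon\ge0$, so $(X_+',S,T',H)$ is a normal form of the new plant. It has either index one and $H\succ0$, or index zero. Theorem 1 gives growth order two. ∎

### D. Proof of Lemma 5

We freeze the certificate on short subintervals, as in the construction of the Young integral [21]. The resulting error is small only when the certificates being compared are close, and certificates of nearby gains need not be close. We handle this by counting how many regions the certificates visit.

Put $b=26+c_0+2c_0\Lambda$. Choose an integer $N\ge b$ with $20(b+1)\log(N+1)\le N^\delta$. Partition the compact set $\{X:(3\nu)^{-2}W\preceq X\preceq Q^{-1}\}$ into finitely many *cells*, such that $\|X'(X'')^{-1}-I\|_2\le1/N$ within each cell. Define
$$\omega_{\ell,r}=4c_0^2\,\alpha N^{\delta\ell+r}.$$

We prove by induction on $\ell\ge0$, for all $r$ at once, that (23) holds with $\omega=\omega_{\ell,r}$ whenever $|\mathcal I|\le\alpha N^\ell$ and $X(\mathcal I)$ meets at most $r$ cells. The lemma follows by taking $r$ to be the total number of cells and $\ell=\lceil\log_N(\tau/\alpha)\rceil$. The case $\ell=0$ follows from (22), since then $D(\mathcal I)+\omega_{0,r}\ge2c_0^2\alpha$.

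*Setup of the induction step.* Let $|\mathcal I|\le\alpha N^{\ell+1}$, let $X(\mathcal I)$ meet at most $r$ cells, and write $\omega=\omega_{\ell,r}\ge\alpha$. Divide $\mathcal I$ into $N$ pieces $\mathcal I_i=[\sigma_i,\sigma_{i+1}]$, $0\le i<N$. From here on $\tau=|\mathcal I|/N$ denotes their common length. Call a piece *full* if its certificates meet every cell that $X(\mathcal I)$ meets. Every piece satisfies (23) with $\omega$, and a piece that is not full satisfies it with $\omega/N$.

Put
$$g_i=f(\sigma_i),\qquad e_i=g_i-g_{i+1}+3\omega\ge2\omega,\qquad n_j=N-j,$$
$$E_j=\sum_{i\ge j}e_i=g_j-g_N+3n_j\omega .$$
By the induction hypothesis:

- $g_{i+1}-\omega\le f\le g_i+\omega$ on $\mathcal I_i$;
- $K(\mathcal I_i)$ has diameter at most $d_i=2\sqrt{\tau e_i}$, and $\sum_{i\ge j}d_i\le L_j:=2\sqrt{\tau n_jE_j}$;
- some $s_i''\in\mathcal I_i$ satisfies $\int_{\mathcal I_i}\rho_{s_i''}\le\Lambda\tau e_i$.

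For any $j,s',s''$, integrating (21) over $\mathcal I_i$ gives
$$\begin{aligned}\int_{\mathcal I_i}\big(\tfrac12\rho_{s'}+f-f(s')\big)&+\tfrac12\Big[\|K(s)-K(\sigma_j)\|^2\Big]_{s=\sigma_i}^{s=\sigma_{i+1}}\\&\le\|K(\sigma_{i+1})-K(\sigma_i)\|\,\|V\|+c_0\int_{\mathcal I_i}\rho_{s''}+c_0\alpha\tau,\end{aligned}\tag{27}$$
where $V=K(\sigma_j)-K(s')+(K(s'')-K(s'))\Delta(s',s'')$.

Suppose $\mathcal I_j$ is full. For each $i\ge j$, choose $s_i'\in\mathcal I_j$ with $X(s_i')$ in the same cell as $X(s_i'')$. For the pair $(s_i',s_i'')$ we have $\|V\|\le d_j+L_j/N$, and $f-f(s_i')\ge g_{i+1}-g_j-2\omega$ on $\mathcal I_i$. Sum (27) over $i\ge j$ and multiply by two. Using
$$2L_jd_j\le\tau n_je_j+16\tau E_j,\qquad2L_j^2/N\le8\tau E_j,\qquad2n_j\alpha\le2n_j\omega\le E_j,$$
we obtain
$$\|K(\sigma_N)-K(\sigma_j)\|^2+\sum_{i\ge j}\int_{\mathcal I_i}\rho_{s_i'}+2\tau\sum_{i=j+1}^N(g_i-g_j)\le\tau n_je_j+b\tau E_j .\tag{28}$$

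*Step 1: $f$ rises by at most $\Omega=4(b+1)\omega\log(N+1)$.* This is a variant of the suffix comparison of Shamir and Zhang [22]. Let $j$ minimize $g_i+4(b+1)\omega\log(N+1-i)$ over $0\le i\le N$, and suppose $j<N$. Since $\log(1/y)\ge1-y$,
$$g_i-g_j\ge4(b+1)\omega\,\frac{i-j}{n_j+1},\qquad i>j .$$
In particular $g_{j+1}-g_j>\omega/N$, so $\mathcal I_j$ is full. Also $e_j\le3\omega$ and $E_j\le3n_j\omega$. The left side of (28) is then at least $4(b+1)\tau n_j\omega$, while the right side is at most $3(b+1)\tau n_j\omega$. This is a contradiction.

Hence $j=N$, and $g_N\le g_0+\Omega$. The same argument applies to every subinterval of $\mathcal I$.

*Step 2: the displacement.* From now on, let $j$ be the index of the first full piece, with $j=N$ if there is none. The earlier pieces are not full, so Cauchy–Schwarz gives
$$\sum_{i<j}\|K(\sigma_{i+1})-K(\sigma_i)\|\le2\sqrt{j\tau(g_0-g_j+\omega)} .\tag{29}$$
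Put $D'=g_j-g_N\ge-\Omega$, and note that $3b\omega\le\Omega$. We claim that
$$\|K(\sigma_N)-K(\sigma_j)\|^2\le4n_j\tau(D'+2\Omega).$$
If $n_j\le b$, this follows from the bound $L_j^2$ on the left side. If $n_j>b$, it follows from (28), because Step 1 gives
$$g_j-g_i\le D'+\Omega,\qquad e_j\le D'+2\Omega,\qquad bE_j\le n_j(D'+2\Omega).$$
Combining the claim with (29) by Cauchy–Schwarz, we get
$$\|K(\sigma_N)-K(\sigma_0)\|^2\le4|\mathcal I|(D(\mathcal I)+3\Omega).$$
Again the same argument applies to every subinterval.

*Step 3: one reference time for the whole interval.* Put $e=D(\mathcal I)+5\Omega$. By Steps 1 and 2, $f$ oscillates by at most $e$ on $\mathcal I$, and $K(\mathcal I)$ has diameter at most $2\sqrt{|\mathcal I|e}$. Also $e_i\le e$ for all $i$, $g_0-g_j+\omega\le e$, and $bE_j\le bE_0\le Ne$. Hence (28) and $\Lambda\le b$ give
$$\sum_{i\ge j}\int_{\mathcal I_i}\rho_{s_i'}\le4|\mathcal I|e,\qquad\sum_{i<j}\int_{\mathcal I_i}\rho_{s_i''}\le\Lambda\tau E_0\le|\mathcal I|e .$$

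Apply (27) to every piece with $s'=\sigma_j$, taking $s''=s_i''$ for $i<j$ and $s''=s_i'$ for $i\ge j$.

- For $i<j$ we have $\|V\|\le2c_0\sqrt{|\mathcal I|e}$. By (29), the terms containing $V$ sum to at most $4c_0|\mathcal I|e$.
- For $i\ge j$ we have $\|V\|\le c_0d_j$. These terms sum to at most $c_0d_jL_j\le4c_0|\mathcal I|e$.

The squared distances telescope and contribute at most $2|\mathcal I|e$. The terms in $f$, in $\alpha$ and in $\rho_{s''}$ contribute at most $|\mathcal I|e$, $c_0|\mathcal I|e$ and $5c_0|\mathcal I|e$, respectively. Altogether,
$$\int_{\mathcal I}\rho_{\sigma_j}\le2(3+14c_0)|\mathcal I|e\le\Lambda|\mathcal I|\,(D(\mathcal I)+5\Omega).$$
The choice of $N$ gives $5\Omega\le\omega_{\ell+1,r}$, which completes the induction. ∎
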